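# The sharp projection dimension for community detection by random projection

Claude

*Autonomous unpublished manuscript*

Qi, Zhu and Wang cluster a network from a Gaussian projection $Z=AX$ of its adjacency matrix. For a stochastic block model with $N$ nodes and edge probabilities of order $\theta$, their theorem asks for $d\gg\theta^{-2}\log N$ directions. We show that nearest-centre separation has a sharp threshold of order $\theta^{-1}\log N$, and we find its constant. We then give a polynomial-time method that never needs more directions and sometimes needs polynomially fewer. When $N\theta^2\gg\log N$ and the projection carries a perturbation of vanishing relative size, no estimator improves on this method, even in the constant. The condition $N\theta^2\gg\log N$ is the correct boundary for this statement.

**Keywords and phrases:** Chernoff information, Community detection, Exact recovery, Random projection, Stochastic block model.

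## 1. INTRODUCTION

Community detection divides the nodes of a network into groups with similar patterns of connection. Its standard benchmark is the stochastic block model (SBM) [8]. When a network is very large or confidential, the analyst may receive only a low-dimensional projection of it. The question is then how many dimensions are needed to classify every node correctly.

Several authors have studied such projections. Ahmed, Jin and Liu [1] proposed publishing a noisy Gaussian projection of the adjacency matrix. Priest, Dunton and Sanders [13] tested one-pass sketches on block models. Randomized spectral clustering with power iterations is weakly consistent [18] and, under further conditions, strongly consistent [19]. Power iterations, however, require repeated access to the network. Blind community detection [17] treats the related problem of clustering filtered graph signals. The closest work is that of Qi, Zhu and Wang [14], who apply $k$-means to the rows of one product $Z=AX$. For $K$ communities of size about $n$, their Theorem 2.1 bounds the failure probability of separation by

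$$2\exp(-C\min\{n\theta,d\theta^2\}+\log K+\log N).$$

To our knowledge, none of these works identifies the sharp dimension. Sharp results do exist for mixtures of independent observations [3, 5, 10], where Chernoff information governs the error. They do not apply to $Z$. Its rows share both the edges and the projection matrix, so the label of one node affects many rows.

We obtain three results. First, we replace $d\theta^2$ by $d\theta$ for every $K$, and we find the sharp separation threshold when $K=N^{o(1)}$. Second, for fixed $K$ and $N\theta^2\gg\log N$, we determine the optimal dimension among all estimators and attain it in polynomial time. The converse in this result assumes a small additive noise. All other results include the noiseless projection. Third, we show that the formula for the optimal dimension fails when $1\le N\theta^2\ll\log N$.

Section 2 describes the method and states the theory. Section 3 evaluates the thresholds in two examples, and Section 4 lists what remains open. The proofs are in the Appendix.

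## 2. METHODOLOGY

### 2.1 The variance-adjusted random projection method

Let $A\in\{0,1\}^{N\times N}$ be symmetric with zero diagonal. Node $i$ has label $\sigma_i\in\{1,\dots,K\}$, where $K\ge2$, and community $\mathcal C_k$ has $N_k$ nodes. We observe

$$Z=AX+\tau W\in\mathbb R^{N\times d}.$$

Here $X$ and $W$ have independent $N(0,1)$ entries and are independent of $A$. The case $\tau=0$ is that of [14], and $\tau>0$ is the release mechanism of [1]. As in [14], clustering uses $Z$ alone. This restriction matters, because with $\tau=0$ and $X$ disclosed, one exact column determines $A$ almost surely.

A row $Z_i$ is a sum of Gaussian vectors, one for each neighbour of $i$. Its community therefore affects both its centre and its spread. The $k$-means rule uses only the centre. The following method uses both, in the familiar form of a pilot estimate followed by a likelihood step [3, 6].

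**Algorithm 1** (Variance-adjusted random projection clustering)

*Input:* $Z$ and $K$.

1. Let $Z^{(0)}$ consist of the first $h=\lceil d/\sqrt{\log N}\rceil$ columns. Let $\widehat Z$ be its best rank-$K$ approximation, and put $\widehat D=\|Z^{(0)}\|_F^2/(Nh)$.
2. Apply a constant-factor approximation to $k$-means to the points
$$F_i=\big(\widehat Z_i/\widehat D^{1/2},\ \|Z_i^{(0)}\|^2/(\widehat D\sqrt h)\big).$$
Call the clusters $\widehat{\mathcal C}_1,\dots,\widehat{\mathcal C}_K$.
3. Discard these $h$ columns and put $d'=d-h$. Let $\widehat\mu_k$ be the mean of $Z_i$ over $\widehat{\mathcal C}_k$. Let $\widehat\nu_k$ be the median of $\|Z_i-\widehat\mu_k\|^2/d'$ over $\widehat{\mathcal C}_k$.

*Output:* $\widehat\sigma_i=\arg\min_k\{d'\log\widehat\nu_k+\|Z_i-\widehat\mu_k\|^2/\widehat\nu_k\}$.

No model parameter other than $K$ is needed. Apart from the call to $k$-means, the cost is $O(Nh^2+NKd)$.

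### 2.2 Sharp separability for SBM

Let the $a_{ij}$, $i<j$, be independent Bernoulli variables with means $b_{\sigma_i\sigma_j}$, where $B=(b_{kl})$ is symmetric. The letters $c,C$ denote positive constants that may change from line to line. We write $x\ll y$ for $x/y\to0$ as $N\to\infty$.

**(A1) (Community size)** With $n=N/K$, we have $cn\le N_k\le Cn$.

**(A2) (Connection probabilities and noise)** There is $\theta\in(0,1]$ with $D:=n\theta\gg\log N$ such that $\sum_l b_{kl}\le C\theta$ for every $k$, and the least singular value of $B$ is at least $c\theta$. Moreover, $\max b_{kl}\le1-c$ and $0\le\tau^2\le D$.

By diagonal dominance, the assumptions of [14] imply these conditions, except for $\max b_{kl}\le1-c$. That restriction is not used in Proposition 2.1 or Theorem 2.1(a). Unlike [14], we allow the probabilities within and between communities to have the same order.

Define

$$\Delta_{kl}=\sum_mN_m(b_{km}-b_{lm})^2,\qquad \nu_k=\sum_mN_mb_{km}(1-b_{km})+\tau^2 .$$

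Then $\Delta_{kl}\asymp D\theta$ for $k\ne l$, and $\nu_k\asymp D$. Let $\delta_{i,k}$ be the squared distance from $Z_i$ to the mean of the rows in $\mathcal C_k$. The separation event is

$$\mathcal F=\{\delta_{i,\sigma_i}<\delta_{i,l}\text{ for all }i\text{ and all }l\ne\sigma_i\}.$$

This is the property sought in [14]. The theorem there is printed for a smaller event, on which the largest $\delta_{i,\sigma_i}$ is below the smallest $\delta_{j,l}$ with $l\ne\sigma_j$. That version needs correction. Take two equal communities, $B=\operatorname{diag}(2\theta,\theta)$, $\theta=N^{-1/4}$, $d=N$ and $\tau=0$. For a given node $i\in\mathcal C_k$, both distances are $(1+o_P(1))dnb_{kk}$, because the community means of the rows of $A$ have squared norm $o_P(n\theta)$. The smaller event thus has probability tending to zero. We therefore work with $\mathcal F$.

We first describe the joint law of the comparisons that make up $\mathcal F$.

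**Proposition 2.1.** *Assume (A1) and (A2). Let $\log N\le t\le c_0D$, with $c_0$ a small constant, and put $\omega=(t/D)^{1/4}$. With probability at least $1-e^{-t}$, the matrix $A$ has the following property for all $k\ne l$. Given $A$, the difference $\delta_{i,l}-\delta_{i,k}$ has the sign of $\beta_i\chi-\zeta_i$ for each $i\in\mathcal C_k$. Here $\chi\ge0$, $\chi^2\sim\chi^2_d$, the vector $(\zeta_i)$ is centred Gaussian and independent of $\chi$, and*

$$\beta_i=(1+O(\omega))\sqrt{\Delta_{kl}}/2,\qquad \operatorname{cov}(\zeta_i,\zeta_j)=\nu_k1\{i=j\}+O(\omega D).$$

The two distances contain the same large term $\|Z_i\|^2$. Cancelling this term before bounding the fluctuations saves a factor $\theta$. The near independence of the $\zeta_i$ then gives a converse. Put

$$d_{\rm sep}=8\log N\,\max_{k\ne l}\frac{\nu_k}{\Delta_{kl}}\asymp\frac{\log N}{\theta}.$$

**Theorem 2.1 (Sharp separability).** *Assume (A1) and (A2).*

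*(a) For arbitrary $K$ and all large $N$,*
$$\mathbb P(\mathcal F)\ge1-2\exp(-c\min\{n\theta,d\theta\}+\log K+\log N).$$

*(b) Suppose $\log K=o(\log N)$, and fix $\epsilon\in(0,1)$. Then $\mathbb P(\mathcal F)\to1$ if $d\ge(1+\epsilon)d_{\rm sep}$. If $d\le(1-\epsilon)d_{\rm sep}$, then with probability tending to one some node is strictly closer to a wrong centre.*

A global $k$-means minimizer assigns each row to a nearest centre, as does every fixed point of Lloyd's iteration. Hence the method of [14] fails below $d_{\rm sep}$, however it is initialized.

### 2.3 The optimal projection dimension

We now allow arbitrary estimators. Exact recovery means that the estimated partition equals the true one. We use two further conditions.

**(A3) (Density)** $K$ is fixed and $N\theta^2\gg\log N$.

**(A4) (Perturbation)** $(\tau^2/D)^3N\theta^2\gg\log N$.

Only the converse uses (A4). For $s\in[0,1]$, let $\nu(s)=s\nu_k+(1-s)\nu_l$ and

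$$\psi_{kl}(s)=\frac{s(1-s)\Delta_{kl}}{2\nu(s)}+\frac12\log\frac{\nu(s)}{\nu_k^s\nu_l^{1-s}}.$$

Define

$$J_{kl}=\max_{0\le s\le1}\psi_{kl}(s),\qquad J=\min_{k\ne l}J_{kl},\qquad d_{\rm opt}=\frac{\log N}{J}.$$

The second derivative of the logarithm is of order $-D^{-2}$ between $\nu_k$ and $\nu_l$. Therefore

$$J_{kl}\asymp\theta+(\nu_k-\nu_l)^2/D^2. \tag{1}$$

Taking $s=1/2$ shows that $d_{\rm opt}\le d_{\rm sep}$.

The next proposition explains this formula. Let $G$ be the $N\times K$ membership matrix and $P=GBG^\top$. Let $p_k$ be the common row of $P$ on $\mathcal C_k$, let $\mu_k=X^\top p_k$, and let $\phi_k$ be the density of $N(\mu_k,\nu_kI_d)$. The $\mu_k$ are functions of the standard Gaussian matrix $\Gamma=(G^\top G)^{-1/2}G^\top X$. We use three terms.

- $\Gamma$ is *regular* if $\|\Gamma\|_F^2\le Cd$ and $\|\mu_k-\mu_l\|^2=(1+O(d^{-1/3}))d\Delta_{kl}$ for all $k\ne l$.
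- The vector $\mathbf c_i=G^\top A_i$ of neighbour counts is *regular for $k$* if $|c_{im}-N_mb_{km}|\le C\sqrt{D\log N}$ for all $m$.
- The density of $N(\mu,\nu I_d)$ is *near $\phi_k$* if $\|\mu-\mu_k\|\le C\sqrt{d\theta\log N}$ and $|\nu/\nu_k-1|\le C\sqrt{\log N/D}$.

**Proposition 2.2.** *Assume (A1)–(A3) and $dJ\ge c\log N$. For a large constant $C_0$, put*
$$\mathcal S_k=\{y:\ |\|y-\mu_k\|^2/\nu_k-d|\le C_0d\sqrt J\}.$$
*Every density near $\phi_k$ gives $\mathcal S_k^c$ mass at most $N^{-3}$, and equals $\phi_ke^{o(dJ)}$ uniformly on $\mathcal S_k$. The conditional density of $Z_i$ given $(A,\Gamma)$ depends only on $(\mathbf c_i,\Gamma)$. It is near $\phi_k$ when $\Gamma$ is regular and $\mathbf c_i$ is regular for $k$.*

A single row thus behaves like a draw from a Gaussian mixture with Chernoff information about $dJ$. Our main result says that the other rows cannot improve this exponent.

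**Theorem 2.2 (Optimal dimension).** *Assume (A1)–(A3), and fix $\epsilon\in(0,1)$.*

*(a) If $d\ge(1+\epsilon)d_{\rm opt}$, Algorithm 1 achieves exact recovery with probability tending to one.*

*(b) Assume also (A4), and let $\sigma$ be uniform among the labelings with sizes $N_1,\dots,N_K$. If $d\le(1-\epsilon)d_{\rm opt}$, every estimator based on $Z$ achieves exact recovery with probability tending to zero. This holds even if $B$, $\tau$ and the sizes are known.*

The entries of $AX$ have variance of order $D$, and under (A3) condition (A4) allows $\tau^2=o(D)$. Such noise changes $d_{\rm opt}$ only by a factor $1+o(1)$. The noiseless value of $d_{\rm opt}$ is therefore optimal among all methods that tolerate Gaussian noise of vanishing relative size.

The key step in (b) shows that, given $Z_i$, the other rows carry only $o(\log N)$ relative entropy about $\sigma_i$. It combines a second-moment bound, in the spirit of the limit theorems for projections in [4, 15], with Talagrand's transport inequality [16]. For the passage from transport distance to entropy under Gaussian noise, see also [12].

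This step cannot hold in sparser networks.

**Theorem 2.3 (The density boundary).** *Assume (A1) and (A2), with $K$ fixed and $1\le N\theta^2\le\log N$. If $d\gg\sqrt{N\log N}$, a polynomial-time estimator based on $Z$ achieves exact recovery with probability tending to one.*

Suppose two communities have equal $\nu_k$ and $1\le N\theta^2\ll\log N$. Then $\log N/J\asymp\theta^{-1}\log N\gg\sqrt{N\log N}$. The conclusion of Theorem 2.2(b) is then false, even for $\tau^2=D$.

## 3. NUMERICAL ILLUSTRATIONS

We evaluate the thresholds at $\tau=0$. These are values of the formulas, not simulations.

### 3.1 Symmetric communities

Take equal sizes, with probability $p$ within communities and $q$ between them. Then

$$d_{\rm opt}=d_{\rm sep}=\frac{4\{p(1-p)+(K-1)q(1-q)\}}{(p-q)^2}\log N .$$

For the design $p=0.5$, $q=0.05$, $K=10$ of [14], this is about $13.4\log N$.

### 3.2 Unequal densities

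Take two equal communities with $B=\operatorname{diag}(2\theta,\theta)$ and $\theta=N^{-1/3}$. Then $J\to\frac12\max_s\{\log(1+s)-s\log2\}\approx0.0298$.

| Requirement | Projection dimension |
|---|---|
| Condition in [14] | $\gg N^{2/3}\log N$ |
| $d_{\rm sep}$ | $\sim3.2\,N^{1/3}\log N$ |
| $d_{\rm opt}$ | $\approx33.5\log N$ |

## 4. CONCLUSIONS

Nearest-centre separation of a Gaussian projection has the sharp threshold $d_{\rm sep}$. When $N\theta^2\gg\log N$, Algorithm 1 recovers all labels above $d_{\rm opt}$, and under (A4) no estimator does so below it.

Three questions remain. We have not proved the converse over all estimators at exactly $\tau=0$. There our lower bound covers only nearest-centre clustering. We have not found the optimal constant when $N\theta^2\asymp\log N$. Finally, Theorem 2.2 assumes that $K$ is fixed.

## APPENDIX A. PROOFS

Write $g_k$ for the columns of $G$, and put

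$$E=A-P,\qquad L=(A,\tau I_N),\qquad L^0=(E,\tau I_N),\qquad V=\begin{pmatrix}X\\W\end{pmatrix}.$$

Thus $Z=LV$. Rows are treated as column vectors, and vectors in $\mathbb R^N$ are padded with zeros when compared with rows of $L$. "With high probability" means with probability tending to one.

Besides the inequalities of Bernstein and Slepian and the usual norm bound for Gaussian matrices, we use the following facts.

**(T1)** For fixed $K$, $\|E\|\le C\sqrt D$ with probability at least $1-N^{-3}$ [9, Theorem 5.2].

**(T2)** For fixed $u,w$ and $d\ge c\log N$, Bernstein's inequality gives, with probability at least $1-N^{-3}$,
$$|\langle V^\top u,V^\top w\rangle-d\langle u,w\rangle|\le C\|u\|\|w\|\sqrt{d\log N}.$$

**(T3)** Let $K$ be fixed and assume (A1). Suppose the points $\bar F_k$ are at mutual distance at least $r$, and $\sum_i\|F_i-\bar F_{\sigma_i}\|^2=o(Nr^2)$. Then a constant-factor approximation to $k$-means misclassifies $o(N)$ of the $F_i$, up to relabeling [9, Lemma 5.3].

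**(T4)** For a standard Gaussian law $\gamma$ in any dimension, the quadratic transport distance satisfies $W_2^2(M,\gamma)\le2\,\mathrm{KL}(M\|\gamma)$ [16].

**(T5)** Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $rI_d$. Then $\mathbb E f(\xi)g(\xi')\le\|f\|_{1+|r|}\|g\|_{1+|r|}$ [11].

**(T6)** A nonnegative convex $\lambda$-Lipschitz function of independent variables in $[-1,1]$ is within $C\lambda\sqrt{\log N}$ of its root mean square with probability at least $1-N^{-3}$. This follows from Talagrand's convex concentration inequality [2, Chapter 7].

### A.1 Proof of Proposition 2.1

By Bernstein's inequality and a union bound, the following hold with probability at least $1-e^{-t}$, for all $i\ne j$ and all $l$:

$$
\begin{gathered}
\|A_i\|_1\le CD,\qquad |\langle E_i,g_l\rangle|\le C\sqrt{Dt},\qquad |\langle E_i,p_l\rangle|\le C\theta\sqrt{Dt},\\
|\|L_i^0\|^2-\nu_{\sigma_i}|\le C\sqrt{Dt},\qquad |\langle E_i,E_j\rangle|\le C(\sqrt{D\theta t}+t).
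\end{gathered}\tag{2}
$$

Each sum has independent bounded terms once at most two terms involving diagonal entries are removed.

Let $\bar L_l=L^\top g_l/N_l=p_l+(Eg_l/N_l,\ \tau g_l/N_l)$. By (2), the entries of $Eg_l/N_l$ are $O(\omega^2\theta)$. The vectors $A_i$, $p_m$ and $Eg_m/N_m$ have $\ell_1$ norm $O(D)$, and $\tau^2/N_l=O(\theta)$. Hence, for $u=\bar L_k-\bar L_l$ and $i\in\mathcal C_k$, the three quantities

$$\|\bar L_k-p_k\|^2,\qquad \|u\|^2-\Delta_{kl},\qquad \langle L_i-\bar L_k,u\rangle$$

are all $O(\omega^2D\theta)$.

Decompose $L_i-(\bar L_k+\bar L_l)/2=\beta_iu/\|u\|+w_i$, with $w_i\perp u$. The preceding estimates give

$$\beta_i=(1+O(\omega^2))\sqrt{\Delta_{kl}}/2,\qquad \|w_i-L_i^0\|=O(\omega\sqrt{D\theta}).$$

By (2), $\langle w_i,w_j\rangle=\nu_k1\{i=j\}+O(\omega D)$. Finally,

$$\delta_{i,l}-\delta_{i,k}=2\|V^\top u\|(\beta_i\chi-\zeta_i),\qquad \chi=\frac{\|V^\top u\|}{\|u\|},\qquad \zeta_i=-\frac{\langle V^\top w_i,V^\top u\rangle}{\|V^\top u\|}.$$

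Given $A$, the family $(V^\top w_i)$ is independent of $V^\top u$. So $(\zeta_i)$ is centred Gaussian with covariances $\langle w_i,w_j\rangle$, and is independent of $\chi$. ∎

### A.2 Proof of Theorem 2.1

For (a), take $t$ to be a small constant multiple of $D$. Then $\beta_i^2\ge cD\theta$ and $\operatorname{var}\zeta_i\le CD$, so

$$\mathbb P(\zeta_i\ge\beta_i\chi\mid A)\le\mathbb Ee^{-c\theta\chi^2}=(1+2c\theta)^{-d/2}\le e^{-c'd\theta}.$$

A union bound over at most $NK$ comparisons proves (a).

For (b), take $t=\log N$, so that $\omega\to0$. Suppose $d\ge(1+\epsilon)d_{\rm sep}$. Then $d\gg\log K$, so with high probability $\chi^2\ge(1-o(1))d$ for every pair $(k,l)$. Given such a value of $\chi$, each comparison fails with probability at most

$$\exp\{-(1-o(1))d\Delta_{kl}/(8\nu_k)\}\le N^{-1-\epsilon+o(1)}.$$

There are $N^{1+o(1)}$ comparisons, so $\mathbb P(\mathcal F)\to1$.

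Now suppose $d\le(1-\epsilon)d_{\rm sep}$, and choose $(k,l)$ attaining the maximum in $d_{\rm sep}$. With high probability,

$$\max_i\beta_i\chi\le\sqrt{2(1-\epsilon/2)\nu_k\log N}.$$

The correlations of the $\zeta_i$ are bounded by some $r_N\to0$. By Slepian's inequality, the maximum of the standardized $\zeta_i$ stochastically dominates $\sqrt{r_N}\,\xi_0+\sqrt{1-r_N}\max_{i\in\mathcal C_k}\xi_i$, where the $\xi$'s are independent standard normals. Since $\log N_k\sim\log N$, we get $\max_i\zeta_i\ge(1-o_P(1))\sqrt{2\nu_k\log N}$. Some comparison therefore fails strictly. ∎

### A.3 Proof of Proposition 2.2

By (1) and (A3),

$$\log N/D=o(J),\qquad \sqrt{\log N/N}=o(J). \tag{3}$$

Put $f(R,\nu)=-\frac d2\log\nu-R/(2\nu)$. Let $\nu\asymp D$ and $J\le J'\le C$, and suppose $|R/\nu-d|\le Cd\sqrt{J'}$. For small $z$,

$$f(R,\nu(1+z))-f(R,\nu)=\tfrac z2(R/\nu-d)+O(dz^2).$$

Consequently,

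$$R'-R=o(dDJ),\quad \nu'/\nu-1=o(\sqrt J)\quad\Longrightarrow\quad f(R',\nu')-f(R,\nu)=o(dJ'). \tag{4}$$

Let $N(\mu,\nu I_d)$ be near $\phi_k$. By (3), $\nu/\nu_k-1=o(\sqrt J)$. If either $\|y-\mu\|^2$ or $\|y-\mu_k\|^2$ is $O(dD)$, these two quantities differ by $O(dD\sqrt{\log N/N})=o(dDJ)$. The density comparison now follows from (4). The bound on $\mathcal S_k^c$ follows from these estimates and the chi-squared case of (T2), because $\sqrt{d\log N}\le Cd\sqrt J$.

Let $\Pi$ be the orthogonal projector onto the columns of $G$. Given $(A,\Gamma)$, the row $Z_i$ is normal with mean $X^\top\Pi A_i$. Its covariance is $I_d$ times

$$\|(I-\Pi)A_i\|^2+\tau^2=\sum_mc_{im}(1-c_{im}/N_m)+\tau^2 .$$

For counts regular for $k$, this number is $\nu_k+O(\sqrt{D\log N})$, and $\|\Pi A_i-p_k\|\le C\sqrt{\theta\log N}$. Together with $\|\Gamma\|\le C\sqrt d$, this proves the last assertion. ∎

### A.4 Proof of Theorem 2.2(a)

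We work on (T1) and on (2) with $t=\log N$.

**1. The pilot.** We have $h\to\infty$ and $hJ\to\infty$. Given $A$, each $\|Z_i^{(0)}\|^2$ has law $\|L_i\|^2\chi_h^2$. Here $\|L_i\|^2=\gamma_{\sigma_i}+O(\sqrt{D\log N})$, where $\gamma_k=\nu_k+\|p_k\|^2$. In particular, $\widehat D\asymp D$ with high probability.

In this step, $X$, $V$ and $\mu_k$ refer to the pilot columns. Since $PX$ has rank at most $K$, with high probability

$$\|\widehat Z-PX\|_F^2\le8K\|L^0V\|^2\le CD(N+h). \tag{5}$$

Set $\bar F_k=(\mu_k/\widehat D^{1/2},\ \sqrt h\,\gamma_k/\widehat D)$. By (5), the variance of $\chi_h^2$, and (3),

$$\sum_i\|F_i-\bar F_{\sigma_i}\|^2=O_P\big(N(1+h\log N/D)\big)=o_P(NhJ).$$

With high probability, $\|\bar F_k-\bar F_l\|^2\ge ch\{\theta+(\gamma_k-\gamma_l)^2/D^2\}$. This is at least $chJ$, by (1) and $\|p_k\|^2=O(D\theta)$. So (T3) shows that the pilot misclassifies $o(N)$ nodes. We relabel its clusters accordingly.

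**2. The ideal rule.** From now on, $Z$, $V$, $\Gamma$ and $\mu_k$ refer to the remaining columns. We write $d$ for $d'$, so that $dJ\ge(1+\epsilon-o(1))\log N$. The matrix $V$ is independent of $A$ and the pilot, and $\Gamma$ is regular with high probability.

A Gaussian integral gives

$$\int\phi_k^{1-s}\phi_l^s=e^{-d\widehat\psi(s)}, \tag{6}$$

where $\widehat\psi$ is $\psi_{kl}$ with $\Delta_{kl}$ replaced by $\|\mu_k-\mu_l\|^2/d$. For regular $\Gamma$, $\max\widehat\psi=(1+o(1))J_{kl}$.

Put $\epsilon'=\epsilon/(2+2\epsilon)$. By Markov's inequality and (6), the set $\{\log(\phi_k/\phi_l)\le\epsilon'dJ_{kl}\}$ has $\phi_k$-mass at most $\exp\{-(1-\epsilon'-o(1))dJ_{kl}\}$. Since $(1-\epsilon')(1+\epsilon)>1$, Proposition 2.2 and a union bound give, with high probability,

$$Z_i\in\mathcal S_k,\qquad \log\frac{\phi_k(Z_i)}{\phi_l(Z_i)}>\epsilon'dJ_{kl}\qquad\text{for all }k\ne l,\ i\in\mathcal C_k. \tag{7}$$

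**3. Estimated parameters.** We have $\widehat\mu_l-\mu_l=V^\top r_l$, where

$$r_l=\sum_{m\ne l}\pi_{lm}(p_m-p_l)+(L^0)^\top\widehat g_l/|\widehat{\mathcal C}_l|.$$

Here $\widehat g_l$ indicates $\widehat{\mathcal C}_l$, and $\pi_{lm}=o(1)$ is the fraction of that cluster lying in $\mathcal C_m$. The last term has norm $O(\sqrt\theta)$ by (T1). Also $|\langle L_i,p_m\rangle|\le CD\theta$ and $D\theta\to\infty$. It follows that $\|r_l\|^2$ and $\langle L_i-p_l,r_l\rangle$ are both $o(D\theta)$, uniformly in $i$.

Apply (T2) to $r_l$ and $2(L_i-p_l)-r_l$. With high probability, for all $i$ and $l$,

$$\|Z_i-\widehat\mu_l\|^2-\|Z_i-\mu_l\|^2=o\big(dD\theta+D\sqrt{d\theta\log N}\big)=o(dDJ). \tag{8}$$

For $i\in\mathcal C_l$, the variable $\|Z_i-\mu_l\|^2$ has conditional law $\|L_i^0\|^2\chi_d^2$. By the inequalities of Chebyshev and Markov, with high probability all but $o(N)$ of these chi-squared variables are within $\sqrt d(\log N)^{1/4}$ of $d$. So (2), (3) and (8) show that the median satisfies $\widehat\nu_l/\nu_l-1=o(\sqrt J)$.

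For $Z_i\in\mathcal S_k$ and $l\ne k$, (1) gives $|\|Z_i-\mu_l\|^2/\nu_l-d|\le Cd\sqrt{J_{kl}}$. By (4), using the estimated parameters changes the log ratio in (7) by $o(dJ_{kl})$. Every node is therefore classified correctly. ∎

### A.5 Proof of Theorem 2.2(b)

An estimator can discard columns, so we may take $d=\lfloor(1-\epsilon)d_{\rm opt}\rfloor$. Then

$$dJ=(1-\epsilon+o(1))\log N,\qquad c\log N\le d\le C\theta^{-1}\log N.$$

Choose $(k,l)$ with $J_{kl}=J$, and put $\varrho=N^{-1+\epsilon/2}$. Fix a labeling $\sigma$. For $i\in\mathcal C_k$, let $\sigma^i$ be obtained by changing the label of $i$ to $l$. All estimates below are uniform in $\sigma$ and $i$.

**1. Many rows are ambiguous.** Let $\Gamma$ be regular. The function $\widehat\psi$ in (6) has an interior maximizer $s$. Under the density proportional to $\phi_k^{1-s}\phi_l^s$, the variable $\log(\phi_l/\phi_k)$ has mean $-d\widehat\psi'(s)=0$. Its variance is $-d\widehat\psi''(s)$, which is $O(dJ)$ by (1). Chebyshev's inequality and a change of measure show that

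$$\mathcal A=\{|\log(\phi_l/\phi_k)|\le(\log N)^{3/4}\}\cap\mathcal S_k\cap\mathcal S_l$$

has $\phi_k$-mass at least $N^{-1+\epsilon-o(1)}$. Here the restriction to $\mathcal S_k\cap\mathcal S_l$ costs at most $N^{-3+o(1)}$, by Proposition 2.2.

If $\mathbf c_i$ is regular for $k$, the same lower bound holds under the conditional law of $Z_i$. Intersect $\mathcal A$ with a half-space $\{y_1\le z\}$, with $z$ depending on $(\mathbf c_i,\Gamma)$, so that the conditional mass is exactly $\varrho$. Let $\mathcal B_i$ be the event that $\Gamma$ and $\mathbf c_i$ are regular and $Z_i$ lies in this set. Then $\mathbb P_\sigma(\mathcal B_i)\le\varrho$.

Condition on a regular $\Gamma$ and on $A$ satisfying (2) with $t=\log N$. Distinct rows are jointly Gaussian with cross-covariance $\langle(I-\Pi)E_i,(I-\Pi)E_j\rangle I_d$. Their correlation is therefore $r=O(\sqrt{\log N/N})$. By (T5), the conditional probability of $\mathcal B_i\cap\mathcal B_j$ is at most $\varrho^{2/(1+|r|)}=(1+o(1))\varrho^2$. Since $N_k\varrho\to\infty$, Chebyshev's inequality gives

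$$\mathbb P_\sigma\Big(\sum_{i\in\mathcal C_k}1_{\mathcal B_i}\ge N_k\varrho/2\Big)\to1. \tag{9}$$

Steps 2–4 prove that, uniformly over measurable sets $\mathcal U$,

$$\mathbb P_\sigma(Z\in\mathcal U,\ \mathcal B_i)\le N^{o(1)}\,\mathbb P_{\sigma^i}(Z\in\mathcal U)+o(\varrho). \tag{10}$$

**2. Matching the two labels.** A prime now denotes deletion of node $i$. Let $a\in\{0,1\}^{N-1}$ be its neighbour vector, with counts $\mathbf c$. Put $x=X_i$ and $y=Z_i$, and define

$$O=G'(G'^\top G')^{-1/2},\quad \Gamma'=O^\top X',\quad \Xi=X'-O\Gamma',\quad \bar a=OO^\top a,\quad b=a-\bar a.$$

The vector $b$ and the columns of $\Xi$ lie in $\mathcal H=\operatorname{col}(G')^\perp$. The counts determine $\bar a$ and $\nu=\|b\|^2+\tau^2$. We have

$$
\begin{aligned}
y&=\Gamma'^\top O^\top\bar a+\Xi^\top b+\tau W_i,\\
Z'&=A'O\Gamma'+\bar ax^\top+A'\Xi+\tau Y,\qquad Y=bx^\top/\tau+W'.
\end{aligned}\tag{11}
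$$

The event $\mathcal B_i$ is determined by $T=(x,\Gamma',\mathbf c,y)$. The matrix $A'$ is independent of the other variables and has the same law under both labels. At a cost of $O(N^{-3})$ in probability, we restrict to

$$\|x\|^2+\|\Gamma'\|_F^2\le Cd,\qquad \|A'-P'\|\le C\sqrt D.$$

Fix a count vector $\widetilde{\mathbf c}$ that is regular for $l$ and has positive probability under $\sigma^i$. Let $\bar a_*$ be the corresponding value of $\bar a$. By (A2), the equation $P'Oe=\bar a-\bar a_*$ has a solution $e\in\mathbb R^K$ with $\|e\|\le C/\sqrt N$. We compare $T$ under $\sigma$ with

$$\widetilde T=(x,\ \Gamma'+ex^\top,\ \widetilde{\mathbf c},\ y)$$

under $\sigma^i$. For fixed counts, this change of variables has Jacobian one. It changes the log density of $\Gamma'$ by $O(d/\sqrt N)=o(\log N)$.

The two conditional densities of $y$ are near $\phi_k$ and near $\phi_l$, respectively, where both $\phi$'s are computed from $T$. Indeed, the count errors move the means by $O(\sqrt{d\theta\log N})$ and the variances by $O(\sqrt{D\log N})$. Deleting node $i$ and adding $ex^\top$ move the means by a further $O(\theta\sqrt d)$. On $\mathcal B_i$ we have $y\in\mathcal A$, so Proposition 2.2 gives

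$$\frac{\text{density of }T\text{ given }\mathbf c}{\text{density of }\widetilde T\text{ given }\widetilde{\mathbf c}}\le N^{o(1)}. \tag{12}$$

Given $(\widetilde T,A')$, the second line of (11) holds with the same first two terms, provided that $Y$ is shifted by

$$R=(A'-P')Oex^\top/\tau,\qquad \|R\|_F^2\le Cd\theta/\tau^2.$$

Thus $Z'$ is the same function of $(\Xi,Y)$ in both cases. Let $M$ and $\widetilde M$ be the two conditional laws of $(\Xi,Y)$, with this shift included in $\widetilde M$.

**3. The other rows add little information.** We show that on $\mathcal B_i$,

$$\mathrm{KL}(M\|\widetilde M)=o(\log N). \tag{13}$$

The conditional law of $y$ depends on $b$ only through its norm. So, given $T$, the vector $a$ is still uniform among the 0–1 vectors with counts $\mathbf c$. Given also $b$, the matrices $\Xi$ and $Y$ are independent and Gaussian. The mean of $\Xi$ is $b(y-\Gamma'^\top O^\top\bar a)^\top/\nu$, and its columns are independent with covariance $I_{\mathcal H}-bb^\top/\nu$.

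Choose $\eta=c\tau^2/D$, with $c$ so small that $2\eta\le\tau^2/\nu$ for all regular counts. Then $M$ is the law of

$$\sqrt{1-\eta}\,U+\sqrt\eta\,U_0,$$

where $U_0$ is independent of $U$ and has the standard Gaussian law $\gamma$ on $\mathcal H^d\times\mathbb R^{(N-1)\times d}$. Put $\hat b=b/\|b\|$. Given $b$, the two blocks of $U$ are independent Gaussian matrices. They have means $\hat b\alpha^\top$ and $\hat b\beta^\top$, and column covariances $I_{\mathcal H}-\lambda\hat b\hat b^\top$ and $I$. The parameters do not depend on $b$. Since $y\in\mathcal S_k$ and $\|b\|^2\asymp D$, they satisfy

$$\lambda=\frac{1-\tau^2/\nu}{1-\eta}\le1-\eta,\qquad \|\alpha\|^2\le Cd,\qquad \|\beta\|^2\le Cd/\eta.$$

Let $b^*$ be an independent copy of $b$, and put $\rho=\langle b,b^*\rangle/\|b\|^2$. Let $q$ be the density of $U$ with respect to $\gamma$. Gaussian integration, one column at a time, gives

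$$\int q^2\,d\gamma=\mathbb E\left[(1-\lambda^2\rho^2)^{-d/2}\exp\left\{\frac{\|\alpha\|^2\rho}{1+\lambda\rho}+\|\beta\|^2\rho\right\}\right].$$

Now $\rho/(1+\lambda\rho)\le\rho$ and $-\log(1-\lambda^2\rho^2)\le\rho^2/\eta$. The integral is therefore at most $\mathbb E\exp(\Lambda_1\rho+\Lambda_2\rho^2)$, for nonrandom $0\le\Lambda_1,\Lambda_2\le\Lambda:=Cd/\eta$. By (A4), $\Lambda=o(D)$.

The inner product $\langle b,b^*\rangle$ is a sum of independent hypergeometric variables minus their total mean, which is $O(D\theta)$. Their moment generating functions are bounded by those of the corresponding binomials [7, Theorem 4]. Hence

$$\mathbb E\rho=0,\qquad \mathbb Ee^{z\rho}\le e^{Cz^2/N}\quad\text{for }|z|\le cD.$$

As $D\gg\sqrt N$, this also gives $\mathbb E\rho^4\le C/N^2$. Using $e^z\le1+z+z^2e^{|z|}/2$ and the Cauchy–Schwarz inequality, we obtain

$$\int q^2\,d\gamma\le1+\Lambda\,\mathbb E\rho^2+2\Lambda^2\,\mathbb E\big[\rho^2e^{2\Lambda|\rho|}\big]\le e^{C\Lambda^2/N}.$$

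By Jensen's inequality, the relative entropy of $U$ with respect to $\gamma$ is at most $C\Lambda^2/N$. By (T4), its squared transport distance from $\gamma$ obeys a bound of the same order.

Since $y\in\mathcal S_l$, the same argument applies to $\widetilde M$ before the shift by $R$. Thus $M$ and $\widetilde M$ are obtained by adding $\sqrt\eta\,U_0$ to two laws at squared transport distance at most $C(\Lambda^2/N+\|R\|_F^2)$. Couple these two laws and use the joint convexity of relative entropy. This yields

$$\mathrm{KL}(M\|\widetilde M)\le\frac C\eta\left(\frac{d^2}{N\eta^2}+\frac{d\theta}{\tau^2}\right)\le C\log N\left(\frac{\log N}{\eta^3N\theta^2}+\frac1{\eta^2D}\right).$$

Condition (A4) now gives (13).

**4. Proof of (10).** Let $\kappa=o(\log N)$ be a uniform bound in (13), and put $z=\sqrt{(\kappa+1)\log N}$. The positive part of $\log(dM/d\widetilde M)$ has $M$-mean at most $\kappa+1$. Therefore

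$$M(\cdot)\le e^z\widetilde M(\cdot)+(\kappa+1)/z=N^{o(1)}\widetilde M(\cdot)+o(1).$$

Apply this to the event $\{Z\in\mathcal U\}$, and integrate over $A'$ and over $T$ in $\mathcal B_i$, using (12). We get

$$\mathbb P_\sigma(Z\in\mathcal U,\ \mathcal B_i)\le N^{o(1)}\,\mathbb P_{\sigma^i}(Z\in\mathcal U\mid\widetilde{\mathbf c})+o(\varrho)+O(N^{-3}).$$

Under $\sigma^i$, the counts are regular for $l$ with probability at least $1/2$. Averaging over these counts proves (10).

**5. Counting labelings.** It suffices to consider deterministic estimators. Let $\mathcal U_\sigma$ be the set of observations for which the estimator returns the partition of $\sigma$. Let $\mathcal L_0$ be the set of labelings with the prescribed sizes, and let $\mathcal L_1$ be the set of all their modifications $\sigma^i$.

For a fixed element of $\mathcal L_1$, the pairs $(\sigma,i)$ that produce it have distinct partitions. Their sets $\mathcal U_\sigma$ are therefore disjoint, and

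$$\frac1{|\mathcal L_0|}\sum_{\sigma\in\mathcal L_0}\ \sum_{i:\sigma_i=k}\mathbb P_{\sigma^i}(Z\in\mathcal U_\sigma)\le\frac{|\mathcal L_1|}{|\mathcal L_0|}=\frac{N_k}{N_l+1}\le C.$$

By (9) and (10), the average success probability is at most

$$o(1)+\frac{2}{N_k\varrho}\big\{N^{o(1)}+o(N_k\varrho)\big\}=o(1).\qquad∎$$

### A.6 Proof of Theorem 2.3

We again work on (T1) and on (2) with $t=\log N$. Split the columns into three batches $Z^{(0)},Z^{(1)},Z^{(2)}$ of size $h=\lfloor d/3\rfloor$.

Apply approximate $k$-means to the rows of the best rank-$K$ approximation of $Z^{(0)}$. With high probability, the squared distances between the centres $\mu_k$ are of order $hD\theta$, and $h\theta\to\infty$. By (5) and (T3), the resulting membership matrix $\widehat G$ has $o(N)$ errors after relabeling.

For $r=1,2$, let $\Pi_r$ project onto the columns of $Z^{(r)\top}\widehat G$. Define

$$S^{(r)}=\frac{Z^{(r)}(I-\Pi_r)Z^{(r)\top}}{h-K},\qquad T_{il}=\sum_{j\in\widehat{\mathcal C}_l\setminus\{i\}}S^{(1)}_{ij}S^{(2)}_{ij}.$$

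The estimator divides the rows of $T$ into $K$ clusters by single linkage.

**1. The residual covariance.** Since $G^\top\widehat G=\operatorname{diag}(N_m)+o(N)$, the least singular value of $L^\top\widehat G$ is at least $cD\sqrt N$. Let $\Pi_*$ project onto its columns.

Condition on $(A,\widehat G)$. In each of the last two batches, $L(I-\Pi_*)V$ is independent of $\widehat G^\top LV$, and $L\Pi_*V(I-\Pi_r)=0$. So the $S^{(r)}$ are independent, and each has the law of a sample covariance matrix of $h-K$ draws from $N(0,\Sigma)$, where $\Sigma=L(I-\Pi_*)L^\top$.

Let $Q=G(\widehat G^\top G)^{-1}\widehat G^\top$, whose entries are $O(1/N)$. We have $QP=P$ and $QL(I-\Pi_*)=0$. Hence

$$\Sigma=(I-Q)L^0(I-\Pi_*)(L^0)^\top(I-Q)^\top,\qquad \|\Sigma\|\le CD. \tag{14}$$

Put $\Sigma^0=E^2+\tau^2I$. By (2), the entries of $\Sigma^0G$ and $EP\widehat G$ are $O(D\sqrt{D\log N})=o(D\sqrt N)$. Also $\|\widehat G-G\|=o(\sqrt N)$. Each row of $\Sigma^0\widehat G$, and of $L^0L^\top\widehat G=EP\widehat G+\Sigma^0\widehat G$, therefore has norm $o(D\sqrt N)$.

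It follows that the rows of $\Sigma^0Q^\top$ have norm $o(D)$ and those of $L^0\Pi_*$ have norm $o(1)$. The rows of $Q$ have norm $O(N^{-1/2})$. Expanding (14) gives

$$\max_i\|\Sigma_i-\Sigma_i^0\|=o(D). \tag{15}$$

**2. Sampling error.** The Gaussian norm bounds give $\max_i\|S_i^{(1)}\|\le CD\sqrt{1+N/h}$ with high probability. Apply (T2) first to $S^{(2)}$ given $S^{(1)}$, and then to $S^{(1)}$. Uniformly in $i$ and $l$,

$$T_{il}=\sum_{j\in\widehat{\mathcal C}_l\setminus\{i\}}\Sigma_{ij}^2+O\Big(D^2\sqrt{(1+N/h)\log N/h}\Big).$$

The error is $o(D^2)$ because $h\gg\sqrt{N\log N}$. By (15), we may replace $\Sigma_{ij}$ by $(E^2)_{ij}$ at a further cost of $o(D^2)$.

**3. The limiting scores.** Fix $i\in\mathcal C_k$ and condition on its edges, with regular counts. Let $w$ be $E_i$ without its $i$th entry. Let $E^\circ$ be $E$ with node $i$ deleted and its diagonal set to zero. The vector $((E^2)_{ij})_{j\ne i}$ differs from $\xi=E^\circ w$ by $O(\theta\sqrt D)$ in norm.

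Since $\theta\to0$, we have $\sum_{j\in\mathcal C_m\setminus\{i\}}w_j^2=N_mb_{km}+o(D)$. Independence and $D\theta\ge c$ then give

$$\mathbb E\|\xi_{\mathcal C_l}\|^2=H_{kl}+o(D^2),\qquad \mathbb E\xi_j^4\le C(D\theta)^2,\qquad H=(B\operatorname{diag}(N_m))^2.$$

For a deterministic sequence $\delta\to0$, the Cauchy–Schwarz inequality gives

$$\mathbb E\max_{|\mathcal J|\le\delta N}\|\xi_{\mathcal J}\|^2\le\Big(\delta N\sum_j\mathbb E\xi_j^4\Big)^{1/2}=o(D^2).$$

Both $\|\xi_{\mathcal C_l}\|$ and $\max_{|\mathcal J|\le\delta N}\|\xi_{\mathcal J}\|$ are convex $C\sqrt D$-Lipschitz functions of the remaining edges. By (T6) and a union bound over $i$, they are all within $o(D)$ of their root mean squares with high probability. The maximum over $\mathcal J$ controls the contribution of the misclassified nodes, whichever they are.

We conclude that $T_{il}=H_{\sigma_il}+o(D^2)$ uniformly. By (A2), distinct rows of $H$ are at distance at least $cD^2$. Single linkage therefore returns the true partition. ∎
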